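# A universal theory of multicast with metric fidelity criteria: for independent sources, separation loses only constant factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Source-channel separation is optimal when independent sources are each sent to one destination at a fixed distortion level. It is not optimal when a source is to be reproduced at several qualities, as in multicast or over a non-ergodic channel. The three parts of this paper bound the loss and show that the multicast bounds have the right order. Throughout, sources are i.i.d., the distortion function is a power $\rho^p$, $p\ge1$, of a metric under which the source has a finite $p$-th moment, codes may be random, and block-lengths tend to infinity.

Part I constructs a progressive source code and a channel code which can be layered on an arbitrary, unknown communication system. With $1+\epsilon$ times as many channel uses, $0<\epsilon\le 1$, their error in the metric is at most $O_p(1/\epsilon)$ times the error made by the system itself, up to an arbitrarily small additive term. For squared error, a factor $B$ in channel uses and a factor $C$ in distortion suffice whenever $1/B+1/C<1$.

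Part II obtains the same factors for multicast of independent sources over a general, compound medium, provided that all destinations of a source use the same distortion function. The factors do not depend on the sources, the metrics, the medium or the number of users.

Part III determines the least factor $B$ which suffices for a given $C$ in multicast, under the probability of excess distortion criterion. Over all metrics, $B-1=\Theta_p\big(\ln(2+1/\eta)/\eta\big)$, where $\eta=C^{1/p}-1$. For squared error, $B-1=\Theta\big(\ln\frac{C}{C-1}\big)$ and $1/C\le B-1\le 1/(C-1)$. For unrestricted distortion functions, no finite factors suffice.

## I. Part I: point-to-point setting

### A. Introduction to, and contribution of Part I

Agarwal, Mitter and Sahai [1], [2] treat a communication system as a black box. If the box reproduces an i.i.d. source within distortion $D$, then random codewords which imitate the source carry bits through it at every rate below $R(D)$. Separation therefore loses nothing.

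That argument needs a single distortion level, known in advance. An analog system offers more, because its distortion follows the quality of the channel. As observed in [1], separation fails under the expected distortion criterion even for a channel which is perfect half the time and useless otherwise.

The digital substitute is a progressive source code, together with a channel code which delivers a longer prefix of the bit string when the channel is better. This too is suboptimal, and its loss has been bounded in several settings.

- For Gaussian sources and equal numbers of channel uses, the distortion grows by a factor at most linear in the number of users [3], [4]. For a continuum of receivers, the factor in [4] depends on the smallest distortion.
- For difference distortion measures, Tian, Chen, Diggavi and Shamai [5] bound the loss in rate. For squared error, their bound is half a bit per additional destination.
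- For degraded broadcast channels and equal distortions, Mendlovic and Feder [6] bound the factor in channel uses. Their bound depends on the number of receivers or on the range of their rates.

All these bounds deteriorate as the number or the range of the qualities grows. Part I shows that this dependence disappears once some slack is allowed in both the channel uses and the distortion. No linear structure is needed, only the triangle inequality. The guarantee compares the two errors on the same run of the system, so it covers outage probability and expected distortion together.

### B. Notation and definitions for Part I

Information is measured in bits, and $\log$ is to base 2.

$(\Omega,\rho)$ is a separable metric space, $p\ge1$, and the distortion function is $d=\rho^p$. *Squared error* is the case in which $\Omega$ is a Euclidean space of any finite dimension and $p=2$. The source letter $X$ takes values in $\Omega$, and $E\,d(X,x_0)<\infty$ for some $x_0$. The source block $S^n$ is i.i.d. $X$. For blocks and for random variables, put

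$$
d_n(x^n,y^n)=\frac1n\sum_{t=1}^n d(x_t,y_t),\qquad \rho_n=d_n^{1/p},\qquad \operatorname{dist}(U,V)=\big(E\,d(U,V)\big)^{1/p}.
$$

Both $\rho_n$ and $\operatorname{dist}$ satisfy the triangle inequality.

A *black box* of length $N$ is any transition probability from $\Omega^N$ to $\Omega^N$. Its input is $X^N$ and its output is $Y^N$. It stands for an arbitrary encoder, channel and decoder in cascade.

A *layered architecture* has four components.

- The source encoder maps $S^n$ to a bit string of fixed length.
- The channel encoder maps the string to $X^N$.
- The channel decoder maps $Y^N$ to an estimate of a prefix of the string.
- The source decoder maps a prefix to a reproduction $\hat S^n$.

The channel encoder and decoder share randomness which is independent of the source and of the black box. Probabilities are averaged over it.

The factor in channel uses is $B$, so that a box built for $N=\lceil Bn\rceil$ letters carries $n$ letters. The factor in distortion is $C>1$. Write

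$$
c=C^{1/p},\qquad \psi(\eta)=\frac{\ln(2+1/\eta)}{\eta}.
$$

### C. Optimality of separation up to constant factors over an arbitrary channel

#### 1) Theorem and proof

**Theorem I.1 (Separation up to constant factors).** *There is a constant $\kappa_p$, depending only on $p$, with the following property. Let $C>1$, and let $B>1$ satisfy one of these conditions:*

*(a) $B>1+\kappa_p\,\psi(c-1)$, or else $p=1$ and $1/B+144/C<1$;*

*(b) $d$ is squared error and $1/B+1/C<1$;*

*(c) $d$ is squared error, $C\le2$, and $B>16\lceil\log(3+32/(C-1)^2)\rceil$.*

*Let $\delta>0$. Then there are layered architectures with $N=\lceil Bn\rceil$, nonincreasing functions $b_n$, and numbers $\omega_n\to0$, none of which depends on the black box, such that:*

1. *For every bit string, $X^N$ is i.i.d. $X$.*
2. *For every bit string and every black box, with probability at least $1-\omega_n$, the channel decoder returns a correct prefix of length at least $b_n(\rho_N(X^N,Y^N))$.*
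3. *With probability at least $1-\omega_n$, for all $r\ge0$, every prefix of the source encoder's string of length at least $b_n(r)$ yields $\rho_n(S^n,\hat S^n)\le cr+\delta$.*

*Consequently, for every black box,*

$$
\Pr\big(\rho_n(S^n,\hat S^n)>c\,\rho_N(X^N,Y^N)+\delta\big)\le2\omega_n, \tag{1}
$$

$$
\big(E\,d_n(S^n,\hat S^n)\big)^{1/p}\le\big(C\,E\,d_N(X^N,Y^N)\big)^{1/p}+\delta+\omega_n. \tag{2}
$$

By property 1, $(X^N,Y^N)$ has exactly the law it has when the box carries the source directly. Thus (1) and (2) compare the layered architecture with the original system.

*Proof.* Inequality (1) follows from properties 2 and 3. Appendix B derives (2) from (1). It also reduces the theorem to the case in which $X$ has finite support $\mathcal X$ and the output letters of the box lie in a finite set $\mathcal Y\supset\mathcal X$.

Assume this, and assume $H=H(X)>0$, since the theorem is otherwise trivial. Let $\Delta$ be the diameter of $\mathcal Y$, and define

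$$
\varphi(r)=R(r^p)=\min\{I(X;Z): Z\in\mathcal Y,\ \operatorname{dist}(X,Z)\le r\}.
$$

The function $R$ is convex. The function $\varphi$ is continuous, equals $H$ at zero, and decreases strictly until it reaches zero at some $r\le\Delta$.

*Channel ladders.* A channel ladder consists of thresholds $r_1\ge\dots\ge r_L\ge0$ and random variables $T,Z_1,\dots,Z_L$, jointly distributed with $X$. The variable $T$ is finite-valued and independent of $X$, and is omitted when constant. Each $Z_j$ is finite-valued or Euclidean.

A *receiver of quality $r$* is a $\mathcal Y$-valued $Y$ with $\operatorname{dist}(X,Y)\le r$ which is conditionally independent of the ladder variables given $X$. Define

$$
\gamma_j=\inf_{Y\text{ of quality }r_j}I(Z_j;Y\mid T,Z_{<j}),\qquad F(r)=\sum_{j:\,r_j\ge r}\gamma_j .
$$

The function $F$ is the *profile* of the ladder.

The average of finitely many profiles is a profile. To see this, let $T$ select one of the ladders uniformly, and merge their layers in order of decreasing threshold, keeping the order within each ladder. A layer keeps its variable when its ladder is selected, and is constant otherwise.

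*Source ladders.* A source ladder consists of variables $V_1,\dots,V_J$ and reproductions $\hat X_0,\dots,\hat X_J$. Here $\hat X_0$ is constant and $\hat X_j$ is a function of $V_{\le j}$. Level $j$ has rate $G_j=I(X;V_{\le j})$ and error $e_j=\operatorname{dist}(X,\hat X_j)$.

Suppose that a channel ladder and a source ladder satisfy:

$$
\text{for every } r\ge0 \text{ there is a level } j \text{ with } e_j\le cr+2\delta \text{ and } G_j\le B_0F(r). \tag{3}
$$

Appendix A shows that properties 1–3 then hold for every $B>B_0$, with $3\delta$ in place of $\delta$. Since $\delta$ is arbitrary, it remains to construct such ladders.

*Two inequalities at one scale.* For $a>0$, let $Z^{(a)}$ attain $\varphi(a)$, and take it constant if $\varphi(a)=0$. Every receiver $Y$ of quality $r$ satisfies

$$
I(Z^{(a)};Y)\ge\varphi(r+2a), \tag{4}
$$

$$
I(Z^{(a)};X\mid Y)\le 2\Big[\Big(1+\frac{2r}{a}\Big)^p-1\Big]\big[\varphi(a/2)-\varphi(a)\big]. \tag{5}
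$$

Write $Z=Z^{(a)}$. To prove (4), draw $X'$ afresh from the conditional law of $X$ given $Z$. Then $X'$ has the law of $X$, and $\operatorname{dist}(X',Y)\le2a+r$. Hence $I(Z;Y)\ge I(X';Y)\ge\varphi(r+2a)$.

Inequality (5) is trivial if $\varphi(a)=0$. Otherwise, let $-\beta<0$ be a subgradient of $R$ at $a^p$. The test channel $Q$ of $Z$ minimizes $I(X;Z)+\beta E\,d(X,Z)$ and has $E\,d(X,Z)=a^p$. By the Gibbs variational principle,

$$
Q(z|x)=\frac{q(z)\,2^{-\beta d(x,z)}}{\zeta(x)},
$$

where $q$ is the law of $Z$ and $\zeta(x)$ is a normalizing constant.

Draw $X''$ afresh from the conditional law of $X$ given $Y$. Replacing the conditional law of $Z$ given $(Y,X'')$ by $Q(\cdot|X'')$ can only increase the mutual information expression. Thus

$$
I(Z;X|Y)=I(Z;X|Y,X'')\le E\log\frac{Q(Z|X)}{Q(Z|X'')}=\beta\big(E\,d(X'',Z)-a^p\big).
$$

The terms involving $\zeta$ cancel because $X''$ and $X$ have the same law. The triangle inequality gives $\operatorname{dist}(X'',Z)\le a+2r$. The subgradient inequality gives

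$$
\varphi(a/2)-\varphi(a)\ge\beta a^p(1-2^{-p})\ge\beta a^p/2 .
$$

Together these prove (5).

*Conditionally independent layers.* Let $Z_1,\dots,Z_L$ be conditionally independent given $X$. Put $I_j=I(X;Z_{\le j})$, so that $I_j\le\sum_{i\le j}I(X;Z_i)$. Every receiver satisfies

$$
I(Z_j;Y|Z_{<j})\ge I(Z_j;Y)-I_{j-1}, \tag{6}
$$

$$
I(Z_j;Y|Z_{<j})\ge I_j-I_{j-1}-I(Z_j;X|Y). \tag{7}
$$

For (6), write the left side as $I(Z_{\le j};Y)-I(Z_{<j};Y)$ and use data processing. For (7), write it as $I(Z_j;X|Z_{<j})-I(Z_j;X|Y,Z_{<j})$. The subtracted term is at most $I(Z_j;X|Y)$, because $Z_j$ is independent of $(Y,Z_{<j})$ given $X$.

*Any metric, large $c$.* Put $\epsilon=36/c$ and $\theta=2[(1+2\epsilon)^p-1]$, and suppose that $\theta<1$. In particular, $\epsilon<1$. Let $a_j=6^{1-j}\Delta$, and choose $L$ with $a_{L-1}\le\delta$. Take conditionally independent layers $Z_j=Z^{(a_j)}$ with thresholds $r_j=\epsilon a_j$.

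The intervals $[a_i/2,a_i]$ are disjoint, and $a_{j-1}/2=3a_j$. Hence (5) and (7) give

$$
\sum_{i<j}\gamma_i\ \ge\ I_{j-1}-\theta\sum_{i<j}\big[\varphi(a_i/2)-\varphi(a_i)\big]\ \ge\ I_{j-1}-\theta\,\varphi(3a_j).
$$

For layer $j$ itself, (4) and (6) give $\gamma_j\ge\max\{0,\varphi(3a_j)-I_{j-1}\}$. Adding the two bounds,

$$
F(r_j)\ge(1-\theta)\max\{I_{j-1},\varphi(3a_j)\}. \tag{8}
$$

Use the same variables as a source ladder, with $\hat X_j=V_j=Z_j$ and any $\hat X_0\in\mathcal Y$. Then $G_j=I_j$ and $e_j\le a_j$.

If $r>r_1$, then $cr>\Delta$ and level 0 satisfies (3). Otherwise, let $j$ be the largest index with $r_j\ge r$. Either $j=L$, or $r>r_{j+1}=a_{j-1}/c$. In both cases $a_{j-1}\le\max\{cr,\delta\}$. By (8), level $j-1$ satisfies (3) with

$$
B_0=\frac1{1-\theta}. \tag{9}
$$

For $p=1$, $\theta=144/C$, which gives the second alternative in (a).

Let $c_p$ be the value of $c$ at which $\theta=1/2$. Since $3a_j\le a_{j-1}$, (8) also shows that for every $\delta'>0$ there is a channel ladder with

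$$
F(r)\ge\tfrac12\,\varphi(\max\{c_pr,\delta'\})\quad\text{for all } r\ge0. \tag{10}
$$

*A source ladder with doubling rates.* Let $h_j=2^{j-J}H$ for $1\le j\le J$, and define $e_j$ by $\varphi(e_j)=h_j$. Let $\hat X_j=V_j$ attain $\varphi(e_j)$, with the $V_j$ conditionally independent given $X$. Let $\hat X_0$ be the best constant in $\mathcal Y$. Take $J$ so large that $e_1\ge e_0-\delta$.

Since $G_j\le2h_j$, every $s\ge0$ satisfies one of the following:

$$
\begin{aligned}
&s\ge e_1:\quad e_0\le s+\delta\ \text{ and }\ G_0=0;\\
&s<e_1:\quad e_j\le s\ \text{ and }\ G_j\le4\varphi(s),\ \text{ for the least } j \text{ with } h_j\ge\varphi(s).
\end{aligned} \tag{11}
$$

*Any metric, any $c>1$.* Put $\eta=\min\{1,(c-1)/5\}$, so that $(1+\eta)(1+2\eta)\le c$. Let $r_k=(1+\eta)^{-k}\Delta$ for $0\le k\le K$, where $(1+2\eta)r_K\le\delta$. Put $g_k=\varphi((1+2\eta)r_k)$, and call $k$ *steep* if $g_k>4\varphi(c_pr_k)$.

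If $k$ is not steep, the ladder (10), with $\delta'=c_pr_K$, has $F(r_k)\ge g_k/8$.

To serve the steep indices, let

$$
\ell=\left\lceil\frac{\ln(c_p/\eta)}{\ln(1+\eta)}\right\rceil .
$$

Form one ladder for each residue class modulo $\ell$. It has a layer $Z^{(\eta r_k)}$ with threshold $r_k$ for each steep $k$ in the class, and its layers are conditionally independent. If $k<k'$ are steep indices in one class, then $c_pr_{k'}\le\eta r_k$. Therefore

$$
\varphi(\eta r_k)\le\varphi(c_pr_{k'})<\tfrac14g_{k'}\le\tfrac14\varphi(\eta r_{k'}).
$$

Summing a geometric series, the layers which precede $k'$ carry at most $g_{k'}/3$ bits about $X$. By (4) and (6), layer $k'$ has $\gamma\ge2g_{k'}/3$.

The average of these $\ell+1$ ladders has $F(r_k)\ge g_k/(8(\ell+1))$ for every $k$. For $r\le\Delta$, the largest $k$ with $r_k\ge r$ has $(1+2\eta)r_k\le\max\{cr,\delta\}$. For $r>\Delta$, $\varphi(cr)=0$. Thus

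$$
F(r)\ge\frac{\varphi(\max\{cr,\delta\})}{8(\ell+1)}\quad\text{for all } r\ge 0.
$$

By (11), condition (3) holds with $B_0=32(\ell+1)$.

For $c\le c_p$, this value is $O_p(\psi(c-1))$. For $c\ge c_p$, (9) gives $B_0-1\le2\theta=O_p(1/c)=O_p(\psi(c-1))$. This proves (a).

*Squared error, condition (b).* Let $W_t$ be a standard Brownian motion, independent of $X$, and put $U_t=tX+W_t$. Let $v(t)$ be the least mean square error in estimating $X$ from $U_t$. Let $v_Y(t)$ be the same quantity for estimation from $(U_t,Y)$. The function $v$ is continuous and decreases to zero.

The identity of Guo, Shamai and Verdú [7] states that $I(X;U_t)=\alpha\int_0^tv$, where $\alpha=\frac12\log e$. Applying it also conditionally on $Y$, and subtracting, gives

$$
I(U_t;Y)=\alpha\int_0^t\big(v(s)-v_Y(s)\big)\,ds. \tag{12}
$$

For a receiver of quality $r$, $v_Y\le r^2$.

Choose $0=t_0<\dots<t_L$ so that $e_j=\sqrt{v(t_j)}$ decreases in steps of at most $\delta$, and $e_L\le\delta$. Take

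$$
Z_j=V_j=U_{t_j},\qquad \hat X_j=E[X|U_{t_j}],\qquad r_j=e_j/c .
$$

The variable $U_t$ is a sufficient statistic for $X$ among $(U_s)_{s\le t}$. On $[t_{j-1},t_j]$, a receiver of quality $r_j$ has $v_Y\le v/C$. Hence (12) gives

$$
\gamma_j\ge(1-1/C)(G_j-G_{j-1}).
$$

Given $r$, let $j$ be the largest index with $r_j\ge r$, or zero if there is none. Then $e_j\le cr+\delta$ and $F(r)\ge(1-1/C)G_j$. So (3) holds with $B_0=C/(C-1)$.

*Squared error, condition (c).* Put $\eta=C-1\le1$ and $A=1+16/\eta^2$. The claim is that whenever $h=\varphi(cr)>0$, there is a variable $Z$ with

$$
I(X;Z)\le Ah,\qquad I(Z;Y)\ge h\ \text{ for every receiver of quality } r. \tag{13}
$$

If $Ah\ge H$, take $Z=X$. Otherwise take $Z=U_\tau$, where $I(X;U_\tau)=Ah$.

Suppose that $I(U_\tau;Y)<h$. By (12), there is a $t\le\tau$ at which $u=v(t)-v_Y(t)$ satisfies $u<v(t)/A$. Hence

$$
u\le\frac{v_Y(t)}{A-1}\le\frac{\eta^2r^2}{16}.
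$$

Let $\mu=E[X|U_t]$ and $\mu'=E[X|U_t,Y]$. Then $E|\mu'-\mu|^2=u$ and $E|Y-\mu'|^2\le r^2$. Draw $X'$ afresh from the conditional law of $X$ given $U_t$. Using $E\langle\mu'-\mu,\mu\rangle=0$,

$$
\begin{aligned}
E|X'-Y|^2-E|X-Y|^2&=2E\langle\mu'-\mu,Y\rangle\\
&=2u+2E\langle\mu'-\mu,Y-\mu'\rangle\\
&\le2u+2r\sqrt u\ \le\ \eta r^2 .
\end{aligned}
$$

Thus $\operatorname{dist}(X',Y)\le cr$, and

$$
h\le I(X';Y)\le I(U_t;Y)\le I(U_\tau;Y)<h.
$$

This contradiction proves (13).

Now take the source ladder (11). For $1\le j\le J$, let $Z_j$ be given by (13) at threshold $r_j=e_j/c$, so that $h=h_j$. Put $\ell=\lceil\log(2A+1)\rceil$. Form one ladder of conditionally independent layers for each residue class modulo $\ell$. By (6),

$$
\gamma_j\ge h_j-\frac{Ah_j}{2^\ell-1}\ge\frac{h_j}2 .
$$

Average these ladders. If $cr<e_1$, the largest $j$ with $r_j\ge r$ has $\varphi(cr)\le2h_j$, and so $F(r)\ge\varphi(cr)/(4\ell)$. By (11) with $s=cr$, condition (3) holds with $B_0=16\ell$. ∎

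#### 2) Extensions

The factors do not depend on $\Omega$. A letter may therefore be a whole image or a long segment of a signal, with arbitrary dependence inside it. The metric on such letters need not be additive. Edit distance is one example.

Inequality (1) controls the whole distribution of the error. For every $r$,

$$
\Pr\big(\rho_n(S^n,\hat S^n)>cr+\delta\big)\le\Pr\big(\rho_N(X^N,Y^N)>r\big)+2\omega_n .
$$

One layered architecture thus serves every outage level and every fading law.

### D. A note on the multi-scale black-box view-point

Superposition coding into a black box appears in [3] and [5]. The use of the same auxiliary variables for the source code and the channel code is also taken from [5]. Gaussian auxiliary variables are used for source broadcast in [4] and [8].

In [5], each layer is charged a fixed number of bits, in the manner of Zamir's rate-loss bound [9], and the charges accumulate. Inequality (5) instead charges a layer a small fraction of the growth of the rate-distortion function across its own scale. These charges add up to a small fraction of the total rate. The last layer cannot be charged in this way, because $\varphi$ may grow arbitrarily fast just below its scale. It is handled by (4).

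The stability of the Gibbs kernel behind (5) is familiar from the exponential mechanism [10]. Losses which telescope over scales occur in the approximation of metrics by trees [11], [12], where [12] has a similar tradeoff between $\epsilon$ and $1/\epsilon$. No result of those papers is used.

### E. Recapitulation for Part I

For an i.i.d. source and a power of a metric, a layered architecture follows the error of any black box to within constant factors. It needs no knowledge of the box or of its quality.

## II. Part II: multi-user setting

### A. Introduction to, and contribution of Part II

The multi-user theorem of [1] gives each source one destination. In Part II, a source may have any number of destinations, each with its own distortion level. This is the multiple multicast problem of [3] and [5]. In contrast with those papers, the factors obtained do not grow with the number of users, and the metric is arbitrary. The passage from one source to several uses the idea of [1]: a code which preserves the law of its input is invisible to the other users.

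### B. Notation and definitions for Part II

There are finitely many users and finitely many independent i.i.d. sources $X_i$. Source $i$ is held by one user and has a set $\mathcal U_i$ of destinations. All of them use the distortion function $d_i=\rho_i^{p_i}$, under which $X_i$ satisfies the moment condition of Part I. There is no side information.

The medium is arbitrary and may be known only to lie in a set. The users connect to it through modems, which may relay, interact and use feedback. The medium and the modems together define a transition probability from the inputs $(X_i^N)_i$ to the reproductions $(Y_{iu}^N)_{i,\,u\in\mathcal U_i}$.

Levels $(D_{iu})$ are *attained with $w$ uses per letter* if the following holds for every $\delta>0$. For all large $n$, some modems carry $n$ letters of each source in at most $(w+\delta)n$ uses of the medium. Moreover, the probability that the distortion of source $i$ at destination $u$ exceeds $D_{iu}+\delta$ tends to zero, uniformly over the set of media.

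In a *separation architecture*, each source is encoded into bit strings, and each string is addressed to a fixed set of destinations. A destination reproduces the source from the strings addressed to it. For all values of the strings, the medium code delivers them with uniformly vanishing error probability and obeys any resource constraint of the medium. Both requirements are averaged over the shared randomness.

### C. Optimality of separation up to constant factors for multicast over a general, compound medium

**Theorem II.1 (Separation up to constant factors: multicast setting).** *Let the sources be as above, and allow shared randomness. For each $i$, let $(B,C_i)$ satisfy a condition of Theorem I.1 for $d_i$. Layer independent architectures from Theorem I.1, one for each source, on any modems of block-length $N=\lceil Bn\rceil$.*

*Then, for every medium, the signals on the medium have the same joint law as in the original system. Inequalities (1) and (2) hold for every source $i$ and every $u\in\mathcal U_i$, with $\omega_n$ independent of the medium and of the number of users.*

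*In particular, if levels $(D_{iu})$ are attained with $w$ uses per letter, then a separation architecture attains $(C_iD_{iu})$ with $Bw$ uses per letter.*

*Proof.* By property 1 and the independence of the codes, the inputs $X_i^N$ are independent and i.i.d. $X_i$, whatever the bit strings are. Every signal on the medium therefore has its original law. In particular, the resources consumed per use of the medium are unchanged.

Fix $i$ and $u$. The inputs $X_{i'}^N$, $i'\ne i$, are independent of source $i$ and of its code. Averaging over them gives a transition probability from $X_i^N$ to $Y_{iu}^N$, which is a black box. The encoder of Theorem I.1 does not depend on the box. The same encoder therefore gives properties 2 and 3, and hence (1) and (2), for every $u$.

For the last assertion, address to $u$ the first $b_n(r)$ bits of the string of source $i$, where $r=(D_{iu}+\delta)^{1/p_i}$. The original guarantee and property 2 show that these bits arrive with vanishing error probability. By property 3, they reproduce the source with error at most $C_i^{1/p_i}r+\delta$, with probability tending to one. Since $\delta$ is arbitrary, the assertion follows. ∎

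### D. Discussion: analog and digital broadcasting

Consider any scheme which multicasts independent i.i.d. sources under squared error. With slightly more than twice as many uses of the medium, separation comes within a factor 2 in distortion, about 3 dB, at every destination at once. The size of the audience and the spread of its channel qualities play no role.

### E. Recapitulation for Part II

The factors of Part I hold unchanged for multicast of independent sources, when the destinations of each source share a distortion function.

## III. Part III: Why are both factors needed?

### A. Introduction to, and contribution of Part III

Part III shows that the tradeoffs of Theorem II.1 have the right order for every $C>1$. Each example has one source and a known, memoryless, degraded broadcast channel. The bounds apply to every separation architecture as defined in Part II, whether or not its messages are nested and whether or not it is layered on a black box.

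The Gaussian example evaluates the separation region given in [4]. It was already observed in [3] that no constant distortion factor suffices for that example when $B=1$. The other two examples show that general metrics behave differently from squared error at both ends of the tradeoff.

### B. Notation and definitions for Part III

Say that $(B,C)$ *suffices* for a class of distortion functions if the last assertion of Theorem II.1 holds, with $C_i=C$, for all sources, all distortion functions in the class, and all media. The infimum of such $B$ is denoted by:

- $B_p(C)$, for $p$-th powers of metrics;
- $B_{\rm sq}(C)$, for squared error;
- $B_{\rm all}(C)$, for all additive distortion functions on finite alphabets.

### C. The order of the loss of separation

**Theorem III.1 (Optimality of the tradeoff).** *Let $C>1$.*

1. *Let $p\ge1$, $c=C^{1/p}$ and $\eta=c-1$. Then $B_p(C)\ge1+1/(4c)$. If $\eta\le1/8$, then also $B_p(C)\ge\ln(1/(4\eta))/(64\eta)$. Hence, for an absolute constant $\kappa>0$,*
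$$\kappa\,\psi(\eta)\le B_p(C)-1\le\kappa_p\,\psi(\eta).$$

2. *For squared error, $B_{\rm sq}(C)-1=\Theta\big(\ln\frac C{C-1}\big)$ with absolute constants, and*
$$\max\Big\{1+\frac1C,\ \ln\frac C{C-1}\Big\}\le B_{\rm sq}(C)\le1+\frac1{C-1}.$$

3. *$B_{\rm all}(C)=\infty$.*

*Proof.* The upper bounds follow from Theorem II.1. The statements about orders follow from the explicit lower bounds, using in each case the second bound for $C$ near 1 and the first elsewhere.

*Necessary conditions for separation.* Number the receivers $1,\dots,K$ from weakest to strongest. Suppose that a separation architecture attains $(CD_k)$ with $Bw$ uses per letter. Let $G_k$ be the number of bits per source letter addressed to at least one of the receivers $1,\dots,k$, and put $G_0=0$. Pass to subsequential limits as $n\to\infty$ and then $\delta\to0$. The converse of the rate-distortion theorem gives

$$
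G_k\ge R(CD_k). \tag{14}
$$

Assign each string to its weakest addressee. The rates $R_k=(G_k-G_{k-1})/(Bw)$ then lie in the capacity region for private messages. Shared randomness does not enlarge the two regions used below, since their converses hold conditionally on it.

An erasure broadcast channel with input alphabet $\mathcal A$ delivers each symbol to receiver $k$ with probability $q_k$. Its capacity region is $\sum_kR_k/q_k\le\log|\mathcal A|$, by the capacity theorem for degraded broadcast channels [13, Ch. 5]. Hence

$$
\sum_k\frac{G_k-G_{k-1}}{q_k}\le Bw\log|\mathcal A|. \tag{15}
$$

For a Gaussian broadcast channel with unit average power and noise variances $\nu_1>\dots>\nu_K$, put $\nu_{K+1}=0$. Bergmans' converse [14], in the form [4, (22)], gives

$$
\sum_k(\nu_k-\nu_{k+1})\big(2^{2G_k/(Bw)}-1\big)\le1. \tag{16}
$$

*Squared error.* Let $X$ be standard Gaussian. Uncoded transmission attains $D_k=\nu_k/(1+\nu_k)$ with $w=1$. By (14), $2^{2G_k}\ge1/(CD_k)$. Substitute this in (16), and let the $\nu_k$ run over finer and finer partitions of $(0,1/(C-1)]$. If $(B,C)$ suffices, it follows that

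$$
\int_0^{1/(C-1)}\Big[\Big(\frac{1+\nu}{C\nu}\Big)^{1/B}-1\Big]d\nu\le1. \tag{17}
$$

The integrand is nonnegative, and on $(0,1/C]$ it is at least $(C\nu)^{-1/B}-1$. The integral of the latter over that interval is infinite if $B\le1$, and equals $1/(C(B-1))$ otherwise. Hence $B\ge1+1/C$.

Next, $x^{1/B}-1\ge(\ln x)/B$. So (17) also gives

$$
B\ge\int_0^{1/(C-1)}\ln\frac{1+\nu}{C\nu}\,d\nu=\ln\frac C{C-1}.
$$

*Metrics: the first bound.* Let $X$ be uniform on $\mathcal A^m$, and let $\rho$ be the normalized Hamming distance. Use an erasure channel on $\mathcal A$ with $q_1=1-r$ and $q_2=1$, where $r=1/(2c)$. Uncoded transmission has $w=m$. It attains $D_2=0$ and $D_1=r^p+o(1)$ as $m\to\infty$.

By the inequalities of Jensen and Fano,

$$
R(D)\ge m\big[(1-D^{1/p})\log|\mathcal A|-1\big].
$$

The left side of (15) equals $G_2+G_1r/(1-r)$. Use (14), and let $m$ and $|\mathcal A|$ tend to infinity. This gives

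$$
B\ge1+r(1-cr)=1+\frac1{4c}.
$$

*Metrics: the second bound.* The aim is a metric in which each small improvement of the error requires a much higher rate, and uncoded transmission supplies all these improvements at once.

Let $\eta\le1/8$ and $\lambda=4\eta$. Put

$$
K=1+\Big\lfloor\frac{\ln(1/\lambda)}{\ln(1+\lambda)}\Big\rfloor\ge\frac{\ln(1/\lambda)}{\lambda},\qquad r_k=(1+\lambda)^{K-k},\qquad t_k=r_k-1 .
$$

Then $r_K=1$, and $r_{k-1}-r_k=\lambda r_k\le1$ for $1\le k\le K$.

Fix an integer $M>\max\{K,1/\eta\}$, and let $m$ be a large multiple of $2M^K$. For $1\le k\le K+1$, put $q_k=M^{k-K-1}$ and $m_k=q_km/2$. Below, $o(1)$ refers to $m\to\infty$.

The source letter is $X=(s_1,\dots,s_K;u)$. Here $s_1$ is empty, $s_k$ has $m_{k-1}$ bits for $k\ge2$, and $u$ has $m$ bits. All the bits are independent and fair.

The prefixes $(s_1,\dots,s_k)$ form the nodes at level $k$ of a tree. Edges between levels $k$ and $k+1$ have length $t_k-t_{k+1}$. The space $\Omega$ has two kinds of points:

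- *letters* $(s_1,\dots,s_K;u)$, located at the node $(s_1,\dots,s_K)$;
- *sketches* $(s_1,\dots,s_k;\mathcal I,y)$ of level $k$, located at the node $(s_1,\dots,s_k)$, where $\mathcal I\subset\{1,\dots,m\}$, $|\mathcal I|=m_k$ and $y\in\{0,1\}^{\mathcal I}$.

Let $\sigma$ equal 0 for identical points, 1 for a letter and a sketch with $u_{\mathcal I}=y$, and 2 for all other pairs. Its nonzero values lie in $[1,2]$, so $\sigma$ is a metric. Define $\rho$ as $\sigma$ plus the tree distance between the locations. This is again a metric.

*A joint scheme for this source.* Use a binary erasure broadcast channel with delivery probabilities $q_1,\dots,q_K$, and take $w=2m$. Send $u$ uncoded in $m$ uses per letter. In the remaining uses, send $s_k$ to the receivers $k,\dots,K$ by erasure codes and time-sharing. This is possible because

$$
\sum_{k\ge2}\frac{m_{k-1}}{q_k}\le\frac{Km}{2M}<m .
$$

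Receiver $k$ learns $s_1,\dots,s_k$. With probability $1-o(1)$ it also sees at least $m_k$ bits of $u$, and then it outputs a sketch at distance $t_k+1=r_k$. Otherwise it outputs a sketch at distance at most $r_k+1$. It therefore attains $D_k=r_k^p+o(1)$.

*The rate-distortion function of this source.* For every point $z\in\Omega$ and every $1\le k\le K+1$,

$$
\Pr\big(\rho(X,z)<r_{k-1}\big)\le2^{1-m_k}. \tag{18}
$$

For $k=K+1$, the event means $X=z$, and the bound is clear. For $k\le K$, split the event into two cases.

- The tree distance is less than $t_k$. Then $z$ specifies $s_{k+1}$ correctly, which has probability at most $2^{-m_k}$. This case is empty when $k=K$.
- The tree distance is at least $t_k$. Then $\sigma<r_{k-1}-t_k\le2$. If $z$ is a letter, this forces $X=z$. If $z$ is a sketch, then $\sigma=1$ and the tree distance is less than $t_{k-1}$. So $z$ has level at least $k$ and specifies at least $m_k$ bits of $u$ correctly. For either kind of $z$, the probability is at most $2^{-m_k}$.

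This proves (18).

Now let $I(X;Y)\le m_k/2$, where $k\le K$. An event of probability at most $2^{-a}$ under the product of the marginals has probability at most $(I(X;Y)+1)/a$ under the joint law. By (18),

$$
\Pr\big(\rho(X,Y)<r_{k-1}\big)\le\frac12+o(1),\qquad \Pr\big(\rho(X,Y)<r_k\big)\le\frac1{2M}+o(1).
$$

Therefore

$$
\operatorname{dist}(X,Y)\ge E\rho\ge r_k\Pr(\rho\ge r_k)+\lambda r_k\Pr(\rho\ge r_{k-1})\ge r_k\Big(1+\frac{3\eta}2-o(1)\Big).
$$

For large $m$, this exceeds $(CD_k)^{1/p}=(1+\eta)r_k+o(1)$. Hence $G_k\ge R(CD_k)\ge m_k/2=q_km/4$.

Sum (15) by parts and use $q_{k+1}\ge2q_k$. This gives

$$
2mB\ge\frac12\sum_{k=1}^K\frac{G_k}{q_k}\ge\frac{Km}8 .
$$

Thus $B\ge K/16\ge\ln(1/(4\eta))/(64\eta)$.

*Unrestricted distortion functions.* The last example has finite alphabets, and its bound depends on $p$ only through $\eta=C^{1/p}-1$. Fix $C$ and let $p\to\infty$. Then $\eta\to0$ and the bound tends to infinity. ∎

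### D. Discussion

Neither factor can be dropped. No finite $C$ permits $B=1$, and the required $B$ is unbounded as $C\to1$.

Euclidean geometry helps at both ends of the tradeoff. With $B=1+\epsilon$ and $\epsilon$ small, the infimum of the sufficient distortion factors for squared error lies between $1/\epsilon$ and $1/\epsilon+1$. For squares of general metrics it has order $1/\epsilon^2$. With $C=1+\epsilon$, squared error needs $B$ of order $\ln(1/\epsilon)$, while general metrics need order $\ln(1/\epsilon)/\epsilon$.

The exact functions $B_p$ and $B_{\rm sq}$ are not determined here, and the constant 144 has not been optimized. The lower bounds concern multicast with fixed addressees. No matching lower bound is claimed for the expected distortion inequality (2).

### E. Recapitulation for Part III

The factors of Theorem II.1 have the right order for every $C>1$, both for metrics and for squared error. Without a restriction on the distortion function, there is no such theorem.

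## IV. Recapitulation

The black-box argument of [1] shows that bits lose nothing when an i.i.d. source is wanted at one quality. When independent i.i.d. sources are wanted at many qualities, each source being measured by one power of a metric, progressive bit strings lose only constant factors over any medium. The tradeoff between the two factors has been found up to constants.

## Appendix A: Error analysis in the proof of Theorem I.1

Assume (3), and let $B>B_0$.

*Quantizing the ladders.* Replace each Euclidean $Z_j$ by a finite quantization $\bar Z_j$. For every receiver,

$$
0\le I(T,Z_{\le j};Y)-I(T,\bar Z_{\le j};Y)\le I(T,Z_{\le j};X)-I(T,\bar Z_{\le j};X).
$$

The second inequality is data processing, conditionally on $(T,\bar Z_{\le j})$. The right side does not depend on $Y$, and it tends to zero along refining partitions which generate the Borel sets. So the $\gamma_j$ converge.

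The only source ladder with Euclidean variables uses conditional means. Its errors converge by martingale convergence, and quantization does not increase its rates. There are only finitely many levels and values of $F$. Hence (3) holds for finite-valued ladders after an arbitrarily small increase of $B_0$, and with $5\delta/2$ in place of $2\delta$.

*Codebook generation.* Fix a small $\tau>0$. Cut the bit string into $L$ consecutive pieces, the $j$-th of length $\lfloor N(\gamma_j-2\tau)^+\rfloor$. Let $b_n(r)$ be the total length of the pieces with $r_j\ge r$.

Build a tree of words. Its root is an i.i.d. word $T^N$. Each node at depth $j-1$ has one child for each value of piece $j$. The children carry words drawn independently and memorylessly from $P_{Z_j|T,Z_{<j}}$, given the words of their ancestors. Each leaf also carries a word $X^N$, drawn memorylessly from $P_{X|T,Z_{\le L}}$.

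Along the transmitted path, the letters $(T,Z_{\le L},X)$ are i.i.d. with the law of the ladder. This gives property 1.

*Decoding.* The decoder descends from the root. At depth $j$, a child *passes* if its empirical conditional mutual information with the output satisfies

$$
\hat I(Z_j;Y\mid T,Z_{<j})>\gamma_j-\tau .
$$

If piece $j$ is empty, the decoder moves to the only child. Otherwise, it moves to a child if that child alone passes, and stops if there is no such child. It returns the pieces decoded so far.

*Wrong children.* Given the words of its ancestors, a wrong child of a node on the transmitted path is independent of $Y^N$. By the method of types [15], it passes with probability at most $(N+1)^a2^{-N(\gamma_j-\tau)}$, where $a$ depends only on the alphabets. The probability that any such child passes is at most $L(N+1)^a2^{-N\tau}$.

*Correct children.* The box sees only $X^N$. Given $(X^N,Y^N)$, the letters of the transmitted path are therefore independent, with laws $P_{T,Z_{\le L}|X}(\cdot|X_t)$. By Chebyshev's inequality, two statements hold with probability $1-O(N^{-1/3})$, uniformly over the box:

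- the type of $X^N$ is within $N^{-1/3}$ of $P_X$ in every entry;
- the joint type of the path, $X^N$ and $Y^N$ is within $N^{-1/3}$ of $\hat P_{XY}P_{T,Z_{\le L}|X}$ in every entry, where $\hat P_{XY}$ is the type of $(X^N,Y^N)$.

For large $N$, these statements and $\rho_N(X^N,Y^N)\le r_j$ imply that the correct child at depth $j$ passes. If they did not, a sequence of offending joint types would have a limit point. That limit would be the law of the ladder together with a receiver of quality $r_j$, and it would have $I(Z_j;Y|T,Z_{<j})\le\gamma_j-\tau$. This contradicts the definition of $\gamma_j$. Property 2 follows.

*The source code.* By the successive refinement theorem [16], [13, Sec. 13.5], there is a code with the following property. With probability tending to one, for all $j$, the first $\lceil n(G_j+\tau)\rceil$ bits determine a reproduction with $\rho_n\le e_j+\tau$. A level with $G_j=0$ needs no bits, since some constant letter then has error at most $e_j$.

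Truncate or pad the string to the length which the channel code carries. Given a prefix, the source decoder uses the level of least error among those which the prefix determines.

*Matching the rates.* Given $r$, take the level $j$ of (3). If $G_j>0$, then

$$
b_n(r)\ge N\big(F(r)-2L\tau\big)-L\ge n\Big(\frac B{B_0}G_j-2BL\tau\Big)-O(1).
$$

Choose $\tau\le\delta/2$ so that $(B/B_0-1)G_j>(2BL+2)\tau$ for every positive $G_j$. For large $n$, the prefix then determines level $j$, whatever $r$ is. This gives property 3, with $3\delta$ in place of $\delta$.

## Appendix B: General alphabets and expected distortion

*Reduction to finite alphabets.* Fix $\delta>0$. By separability and dominated convergence, there is a measurable map $f$ from $\Omega$ to a finite set $\mathcal X\subset\Omega$ with $\operatorname{dist}(X,f(X))<\delta$. The set $\mathcal X$ may be taken to be the support of $\bar X=f(X)$.

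To each $y\in\Omega$ associate the vector $(\lfloor\rho(x,y)/\delta\rfloor)_{x\in\mathcal X}$. A set of vectors of nonnegative integers has finitely many coordinatewise minimal elements, by Dickson's lemma. Let $\mathcal Y$ consist of $\mathcal X$ and one point of $\Omega$ for each minimal vector. There is then a measurable map $g:\Omega\to\mathcal Y$ with

$$
\rho(x,g(y))\le\rho(x,y)+\delta\qquad\text{for all }x\in\mathcal X,\ y\in\Omega .
$$

Take the architecture for $\bar X$ and $\mathcal Y$, with prefix function $\bar b_n$, and modify it as follows.

- The source encoder first applies $f$ to each letter.
- The channel encoder replaces each letter $\bar X_t$ by an independent draw $X_t$ from the law of $X$ given $f(X)=\bar X_t$.
- The channel decoder first applies $g$ to each letter, and obtains $\bar Y^N$.

Then $X^N$ is i.i.d. $X$, and the map from $\bar X^N$ to $\bar Y^N$ is a black box with finite alphabets. By the law of large numbers, with probability tending to one uniformly over the box,

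$$
\rho_N(\bar X^N,\bar Y^N)\le\rho_N(X^N,Y^N)+2\delta,\qquad \rho_n(S^n,f(S^n))\le\delta .
$$

Properties 1–3 therefore hold with $b_n(r)=\bar b_n(r+2\delta)$, and with $(2c+2)\delta$ in place of $\delta$. Since $\delta$ is arbitrary, the reduction is complete.

*Proof of (2).* Put

$$
\xi=\big(\rho_n(S^n,\hat S^n)-c\,\rho_N(X^N,Y^N)-\delta\big)^+ .
$$

The letters of $\hat S^n$ lie in a fixed finite set. Hence $\xi^p$ is at most a constant multiple of $1+\frac1n\sum_td(S_t,x_0)$. These averages are uniformly integrable, and their law does not depend on the box.

By (1), $\Pr(\xi>0)\le2\omega_n$. Thus $E\xi^p\to0$ uniformly over the box. Minkowski's inequality gives (2), after enlarging $\omega_n$.
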